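# From Automata to Concise Deterministic Regular Expressions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inferring a DTD requires turning an automaton into a deterministic regular expression, preferably a short one. Bex, Neven, Schwentick and Tuyls solved this problem when an expression without repeated symbols exists. We give an algorithm for every language that has a deterministic expression, with the alphabet as part of the input. Suppose that some deterministic expression for the language, built with union, concatenation, ? and Kleene star, has size s. From a deterministic automaton we compute a deterministic expression of size s^{O(log² s)}, in time s^{O(log² s)} plus a polynomial in the size of the automaton. If the short expression has star height d, the bound s^{O((d+1) log s)} also holds. If it uses the one-or-more operator, nested p deep, the bounds hold with 2^p s in place of s. We also show that every such language has a possibly nondeterministic expression of size quasi-polynomial in its automaton.

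## 1. INTRODUCTION

### 1.1 Motivation

Learning algorithms for regular languages usually produce automata, whereas a DTD needs deterministic regular expressions. Bex et al. [5] identified the translation between the two as the main obstacle to inferring readable schemas. Their algorithm REWRITE finds an equivalent single occurrence regular expression (SORE) when there is one. Otherwise their learner enlarges the language until there is.

Some languages have only exponentially long deterministic expressions [14], so no translation is always concise. One can still ask for the guarantee that REWRITE provides for SOREs: *if a concise content model exists, find one.*

### 1.2 Problem setting

We are given a deterministic finite automaton (DFA) whose language has an unknown deterministic expression of size s. We want an equivalent deterministic expression, and we measure its size and the running time in terms of s. Symbols may repeat and stars may be nested without limit.

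The alphabet is not fixed, since a content model typically grows by acquiring new element names. This is the source of the difficulty. A subexpression is characterized by the sets of names that can start it and follow it, and there are exponentially many such sets.

### 1.3 Approach

We describe deterministic expressions by a calculus in which each subexpression has an *entry set* and an *exit set*. The algorithm then rests on three facts.

1. Once the loops of the automaton have been solved, polynomially many exit sets suffice, at the price of a factor s^{O(log s)}.
2. An unknown exit set can be replaced by a computable subset. We start from the successors of one node and repeatedly absorb into a star those that are already cheap to handle.
3. A long chain of nested stars cannot afford a loss at every level. With a constant number of exceptions, however, the loops of the large stars in such a chain belong to a family of polynomial size. They can therefore be solved simultaneously.

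Consequently a constant number of rounds doubles the size of the stars that can be handled, and O(log s) rounds suffice.

### 1.4 Outline and Contributions

1. We develop the calculus. (Sections 3 and 4)
2. We give the algorithm CONCISE and prove the bounds stated in the abstract. We know of no earlier subexponential guarantee in terms of s when the alphabet is part of the input. (Sections 5–7)
3. We treat the one-or-more operator, derive consequences for learning, and determine the worst-case size when the output need not be deterministic. (Section 8)

## 2. RELATED WORK

**Deterministic expressions.** Brüggemann-Klein and Wood [7] decide in polynomial time whether the language of a DFA has a deterministic expression. Their construction of an expression unfolds the automaton, and can be exponential even when a short expression exists. We borrow their notions of orbit and gate, and the star normal form of [6]. Bex et al. [3] give heuristics for finding short deterministic expressions. Losemann et al. [14] prove exponential lower bounds in terms of the DFA. Exact minimization is NP-complete [15].

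**DTD inference.** REWRITE [5] handles SOREs. The learner of [4] allows a bounded number of occurrences of each symbol and is validated experimentally.

**Automata to RE translation.** Unrestricted expressions can be exponentially larger than automata [9]; see [11] for a survey. Obtaining a quasi-polynomial bound by following the larger operand of an unknown tree is an idea familiar from decision tree learning [8] and proof search [2]. Those arguments use the fact that fixing a variable cannot enlarge the tree. Restricting the entry of a deterministic expression can enlarge it, as Example 1 illustrates.

## 3. DEFINITIONS

Expressions are built from ε and symbols by union, concatenation and star, and e? abbreviates e+ε. Occurrences of symbols are called **positions**, and their number is the **size** |e|. An expression is **nullable** if it accepts the empty word. First positions, last positions and followers are as in the Glushkov automaton. An expression is **deterministic** if that automaton is. Logarithms have base two.

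Let L contain a nonempty word, and take its minimal DFA without dead states. As in [5], we place symbols on nodes. Let V consist of the pairs (a,q) such that an a-transition enters q, and put n = |V|. For a state q, let Z_q contain (a,q′) for each transition from q to q′ on a, and also a sink ⊥ if q is final. Put N(a,q) = Z_q, and write Z_in for the set of the initial state. A node v **offers** the elements of N(v). The graph G has an edge from v to every node that v offers.

Fix a linear order ≺ on V∪{⊥} by increasing distance to ⊥. For a nonempty Y ⊆ V∪{⊥}, let key(Y) be its least element. A **Y-gate** is a node that offers key(Y). The graph G_Y is G without the edges from Y-gates into Y. The set of nodes reachable from u in G_Y, including u, is R(u,Y).

An **orbit** of a graph is a strongly connected component with at least one edge. A **loop** is a pair (O,K), where O is an orbit of G_K and each v∈O offers exactly its G_K-successors in O together with, if v is a K-gate, all of K.

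An orbit O of a subgraph Γ of G has **exit** K if (O,K) is a loop and Γ agrees with G_K on O. We then identify the orbit with this loop. The exit is unique and computable: it is N(v) minus the Γ-successors of v in O, for any v∈O for which this difference is nonempty.

We write ⊔ for disjoint union. The notation **⟨Y⟩** stands for an optional part, which is either Y ("present") or ∅.

## 4. DERIVATIONS

A **derivation** e: Z ⊢ Y is an expression over V with nonempty **entry** Z and **exit** Y, built by the following rules.

- ε: Y ⊢ Y, and v: {v} ⊢ N(v).
- CONCATENATION. From e: Z ⊢ W and f: W ⊢ Y, form ef: Z ⊢ Y.
- UNION. From e: Z ⊢ Y and f: Z′ ⊢ Y with Z∩Z′ ∈ {∅,Y}, form e+f: Z∪Z′ ⊢ Y.
- STAR. From e: S ⊢ S⊔K, form e\*: S⊔K ⊢ K.

The node at a position is its **label**, and first(e) is the set of labels of first positions. We always remove factors ε, and summands ε next to nullable operands.

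EXAMPLE 1. Let N(a) = {b,c} and N(b) = N(c) = Y. Then a?(b+c) derives {a,b,c} ⊢ Y. For the smaller entry {a,b} one obtains the longer derivation a(b+c)+b. □

LEMMA 1. *Let e: Z ⊢ Y.*

*(a) The first positions have distinct labels, and Z = first(e) ⊔ ⟨Y⟩, with Y present iff e is nullable. The followers of a position labeled v have distinct labels. These labels and ⟨Y⟩ partition N(v), with Y present iff the position is last.*

*(b) Every label is greater than key(Y).*

*(c) Let f be a subderivation. Its entry and its exit have the form (labels of e) ⊔ ⟨Y⟩. If f contains a first position of e, then Z contains the entry of f. A position outside f with a follower in f offers the whole entry of f.*

PROOF. Part (b) follows from (a). If v is the least label, then key(N(v)) ≺ v is not a label, so it lies in Y. Parts (a) and (c) follow by induction on the rules. In UNION with Z∩Z′ = Y, both operands are nullable by (b). In STAR the body is not nullable, because S does not contain K. □

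Thus a position is last iff its label is a Y-gate. Every walk in G_Y from the label of a position **lifts** to a unique sequence of followers. The labels of a star with exit K form a loop (O,K).

LEMMA 2. *Replacing each node (a,q) by a turns a derivation Z_in ⊢ {⊥} into a deterministic expression for L. Conversely, every deterministic expression for L yields such a derivation of the same size and no greater star height.*

PROOF. The first statement follows from Lemma 1(a).

For the second, pass to star normal form [6]. This preserves the Glushkov automaton and does not raise the star height. Afterwards no star body is nullable, and within a star body no first position follows a last position. Hence each follower pair is created by exactly one concatenation or star.

Each position determines a residual of L, and so a label in V. Give the root the exit {⊥}, and assign the other exits downward as the rules dictate. A nullable subexpression has no first position in its own exit, since otherwise some enclosing star body would be nullable. Together with the uniqueness of follower pairs, this gives the disjointness conditions for sets of positions. Determinism transfers them to labels. □

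LEMMA 3. *Let e: Z ⊢ Y, let Γ be a strongly connected subgraph of G_Y with an edge, and let p be a position labeled in Γ. Some Γ-walk lifted from p ends in a star of e whose loop (O,K) contains all nodes and edges of Γ and has a K-gate in Γ.*

*In particular, if Γ is an orbit of G_Y, then it is the loop of a maximal star of e reachable from p.*

PROOF. Use induction on e. A single node is impossible, and a union is immediate.

Let e = ff′ with p in f, where f has exit W. If a lifted walk enters f′, continue there. Otherwise Γ ⊆ G_W, and we continue in f. If p is in f′, continue there directly.

For a star, continue in the body unless a lifted walk uses a pair created by the star. In that case the star itself qualifies.

For the last statement, the loop of every enclosing star is a strongly connected subgraph of G_Y containing the orbit, so it equals the orbit. □

Let f be a subderivation of e: Z ⊢ Y with exit W, and let (O,K) be an orbit of G_Y. We call f **open at O** if a last position of f has a label g∈O with a G_Y-successor y∈O∩W. We call y a **leak**.

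LEMMA 4. *In this situation, suppose that f has a position.*

*(a) If f has a label in O and is not open at O, then f contains a star with loop (O,K).*

*(b) If f is open at O, then it is open at no other orbit, and W = X ⊔ ⟨K⟩ with X ⊆ O.*

*(c) If f is open at no orbit, then W is N(v) for a label v outside all orbits, or W is the exit of an orbit containing a label of f.*

PROOF. (a) All edges of O lift inside f. So O is an orbit of G_W, and Lemma 3 applies.

(b) A leak is a G_Y-successor of the label of every last position of f. Two orbits with leaks therefore reach each other and coincide. If g is not a K-gate, then W ⊆ N(g) ⊆ O. Otherwise suppose that c∈K∖W. Then c labels a follower of g inside f, from which we reach a last position and then y. So g→c is an edge of the orbit, contradicting c∈K. Hence K ⊆ W, and W∖K ⊆ N(g)∖K ⊆ O.

(c) Descend through right factors and summands other than ε to a node or a star with exit W. It is not open either. A node that lies in an orbit would be open. The labels of a star lie in one orbit, whose exit is then W. □

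We use two ways of decomposing a derivation e: Z ⊢ W.

**Chains.** Walk from a position labeled u to the root. Append the right operand on leaving a left operand, and append the star on leaving its body. This gives the **chain** {u} ⊢ W. Starting from a subderivation gives a chain from its exit to W. Chains have size O(|e|²), and their stars are stars of e.

**Ladders.** Let F be a subderivation that has a position and is not properly inside a star. Follow the path from the root to F. The **left factors** L_1,…,L_q are the left operands of the concatenations at which the path turns right. Positions outside F and the left factors are **side positions**, and their labels are **side labels**. Side positions are followed only by side positions. Every position of a left factor reaches F.

Let H_j be the exit of L_j. Put H_0 = Z and L_{q+1} = ε, and let H_{q+1} be the entry of F. Along the path, the exit changes only at left turns. So every exit on the path has the form D ⊔ ⟨W⟩, with D a set of side labels. Between right turns, the entry changes only at unions, where it loses first labels of the other operand and possibly the exit. Hence

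  H_j = first(L_{j+1}) ⊔ ⟨H_{j+1}⟩ ⊔ D_j ⊔ ⟨W⟩  (0 ≤ j ≤ q),  (1)

where D_j consists of side labels. We say that D_j ⊔ ⟨W⟩ is **dropped** at j.

## 5. ASSEMBLING SOLVED LOOPS: COMBINE

The procedure COMBINE receives a family 𝓕 of sets and some initial derivations, each charged cost 1. It keeps a table of derivations Z ⊢ Y. Here Y∈𝓕, and Z is a singleton, a member of 𝓕, or a difference of two members. The derivations ε are free.

The table is closed under CONCATENATION, STAR and **moves**. A move applies when Z = A ⊔ B ⊔ ⟨W⟩ ⊔ ⟨Y⟩. It takes table entries f: W ⊢ Y, e_u: {u} ⊢ W for u∈A, and e_u: {u} ⊢ Y for u∈B, and forms

  (Σ_{u∈A} e_u + ⟨ε⟩) f + Σ_{u∈B} e_u + ⟨ε⟩ : Z ⊢ Y.

The two ε's correspond to the two optional parts. The first summand is omitted if A ⊔ ⟨W⟩ is empty. Costs add up, and f is used at most once.

Given Z, W, Y and the optional parts, each remaining node simply takes its cheaper role. So the cheapest entries can be found in polynomial time, as in [13].

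An **atom** of a derivation with exit Y is a single node, or a subderivation whose labels all lie in one orbit of G_Y.

LEMMA 5. *Let e: Z ⊢ Y be built from t atoms and ε by unions and concatenations. Let 𝓕 contain Y, the sets N(v) for the labels v, and the exits of the orbits of G_Y among the labels. Supply the initial entries {v} ⊢ N(v), and {v} ⊢ K for every such orbit (O,K) and v∈O. Then COMBINE finds {u} ⊢ Y for every label u, at cost (2nt)^{O(log 2t)}.*

PROOF. Let f be a subderivation composed of atoms, with exit W. If f is open at (O,K), put W° = K, and let R(f) consist of O and the labels of f. Otherwise put W° = W, and let R(f) be the set of labels. By Lemma 4,

  W°∈𝓕 and W = X ⊔ ⟨W°⟩, where every x∈X has an initial entry {x} ⊢ W°.  (2)

We bound the cost of {u} ⊢ W° for all u∈R(f), by induction on the number of atoms. For an atom it is 1.

Suppose that the bound for f is α. Then any member of 𝓕 of the form (labels of f) ⊔ ⟨W⟩ reaches W° by one move, at cost at most nα. The same holds for the exit of any orbit containing a label of f. Indeed, that exit is W° or, by Lemma 4(a), the exit of a star in f. We call this observation (†).

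Now descend from f to an atom F, always choosing the operand with more atoms. Let α be the bound for derivations with at most half as many atoms as f. It applies to F and to all operands off the path. We count the positions of F as side positions.

*Side labels.* If an operand has the same exit as its parent, its modified exit reaches that of the parent at cost at most n, by (2). Now let the path pass from a parent hh′ to h.

- If h is not open, its exit is the entry of h′, and (†) applies to h′.
- If h is open with a leak in first(h′), then (†) again applies to h′.
- Otherwise hh′ is open at the same orbit, and the two modified exits agree.

Each step up the path therefore costs O(nα). So every side label reaches W° at cost at most β = O(tnα), and so does the exit of every orbit containing a side label.

*Left factors.* We show by downward induction that H_j° ⊢ W° costs at most (q−j+1)nβ, for 1 ≤ j ≤ q.

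If L_j is not open, then (1) and (2) give a move through H_{j+1}°. For j = q, only side labels and ⟨W⟩ occur.

If L_j is open at O, unfold (1) to locate a leak. If it lies in first(L_m) for some m > j, then (†) gives H_j° ⊢ H_m°. If it is a side label, the previous paragraph applies. Otherwise it lies in ⟨W⟩. Then f is open at O, and H_j° = W°.

Finally, a label of L_j reaches H_j° at cost at most α. The bound for f is thus O(t²n²α), and the recursion has depth at most log t. □

## 6. THE ALGORITHM: CONCISE

Fix a guess s ≥ max(n,2), and put Q = s^{C log s} for a sufficiently large absolute constant C. The auxiliary derivations below have s^{O(1)} atoms, with an absolute exponent, so Lemma 5 handles them within cost Q.

**Candidate sets.** For w∈V∪{⊥} and g∈V, let G_{w,g} be G without the edges that lead from nodes offering w into N(g). Let 𝓑 consist of all orbits of these graphs that have an exit. Deleting edges whose heads lie outside an orbit preserves that orbit. Hence:

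  If Y ⊆ N(g), then every orbit of G_Y that has an exit and avoids N(g)∖Y is in 𝓑.  (3)

Let 𝓗 consist of the sets N(v), the exits K of the loops in 𝓑, and the exits of the orbits of G_K for these K. Both families are computable in polynomial time.

**Rounds.** We define four notions by simultaneous recursion on r.

1. **u ⇒_r W** holds if every orbit of G_W in R(u,W) is a loop of rank at most r, and the run of COMBINE from Lemma 5 on the nodes R(u,W) finds {v} ⊢ W at cost at most Q for all these nodes v.
2. **SHRINK_r(g,P)** is the set W_r, where W_0 = N(g) and W_{j+1} = W_j ∖ {u∈W_j∖P : u ⇒_j W_j}. Thus P is protected from removal.
3. **𝓕_r** consists of 𝓗 and the sets SHRINK_r(g, H∪H′∪O). Here g∈V, the sets H and H′ are empty or in 𝓗, and O is empty or the node set of a loop in 𝓑.
4. No loop has rank 0. For r ≥ 1, a loop (O,K) has **rank at most r** if one of the following holds.
   - (i) SHRINK_r(g,K) = K for some g such that O meets N(g)∖K.
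   - (ii) For some j < r, COMBINE on 𝓕_j finds {u} ⊢ K at cost at most Q for all u∈O. Its initial entries are the {v} ⊢ W with W∈𝓕_j and v ⇒_j W.

Having rank at most r, and the relation ⇒_r, persist when r increases. The sets SHRINK_r(g,P) decrease. Put ρ(τ) = 12(⌊log τ⌋+1).

---

**Algorithm 1** CONCISE

**Input:** a DFA for a language L that has a deterministic expression
**Output:** a deterministic expression for L

1. Compute G, 𝓑 and 𝓗.
2. **for** the pairs (s,r), with s ≥ max(n,2) a power of two and 0 ≤ r ≤ ρ(s), in increasing order of (r+1) log² s **do**
3.   **if** u ⇒_r {⊥} for every node u∈Z_in **then**
4.     return the union of the derivations {u} ⊢ {⊥}, with a summand ε if ⊥∈Z_in and with nodes replaced by their symbols.

---

The condition on the input can be tested beforehand in polynomial time [7].

THEOREM 1. *Let the language of a DFA A have a deterministic expression of size at most s and star height d, where s ≥ 2, built from ε and symbols by union, concatenation and star. Then CONCISE returns an equivalent deterministic expression of size*

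  *s^{O((1 + min(d, log s)) · log s)}.*

*Its running time is at most this bound plus a polynomial in the size of A.*

We first show that whatever the rounds find is correct and small.

LEMMA 6. *For every r the following hold.*

*(a) Let W = SHRINK_r(g,P), and let Φ be the set of nodes reachable in G_W from N(g)∖W. Then key(W) = key(N(g)), and every orbit of G_W in Φ has rank at most r. Each v∈Φ has a derivation {v} ⊢ W with at most n+1 atoms and size at most Q^{2r}.*

*(b) If (O,K) has rank at most r, each v∈O has a derivation {v} ⊢ K of size at most Q^{2r}.*

*(c) If u ⇒_r W, each v∈R(u,W) has a derivation {v} ⊢ W of size at most Q^{2r+1}.*

*For r ≤ ρ(s), each test and the corresponding derivations are computable in time s^{O((r+1) log s)}.*

PROOF. Use induction on r.

For (a), let S_j = W_j∖W_{j+1}. By (c), each u∈S_j has a derivation e_u: {u} ⊢ W_j. So the key is never removed, by Lemma 1(b). For each nonempty S_j, form the star

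  T_j = (Σ_{u∈S_j} e_u)\* : W_j ⊢ W_{j+1}.

The concatenation of these stars derives N(g) ⊢ W and has label set Φ. By Lemma 3, each orbit in Φ is the loop of some T_j. The run SHRINK_{j+1}(g,W_{j+1}) repeats the same removals, so this loop has rank at most j+1.

For a label v of T_j, take {v} ⊢ W_j from (c), followed by T_j and the later stars. Each factor is an atom, and the total size is at most (n+1)Q^{2r−1}.

Part (b) follows from (a) in case (i), and from (c) for j < r in case (ii). For (c), substitute the derivations of (b) into the result of COMBINE.

A test in round r makes s^{O(1)} calls to tests of earlier rounds. Its time is therefore s^{O(r+1)}, apart from writing out the derivations. □

## 7. BOUNDING THE NUMBER OF ROUNDS

Fix a derivation e_0: Z_in ⊢ {⊥} of size at most s. Every node is a label of e_0, so n ≤ s.

### 7.1 Recovering exits

Call W an **r-substitute** for Y if W = Y, or if W = SHRINK_j(g,P) ⊆ Y ⊆ N(g) for some g, P and j ≤ r.

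LEMMA 7. *Let W be an r-substitute for Y. Then v ⇒_r W for all v∈Y∖W. Moreover, u ⇒_r W if u is a label of a derivation of size s^{O(1)} with exit Y and all orbits of G_Y in R(u,Y) have rank at most r.*

PROOF. Take Φ from Lemma 6(a), or Φ = ∅ if W = Y. The first statement follows from Lemmas 5 and 6(a).

The union of ε and the derivations {v} ⊢ W for v∈Y∖W derives Y ⊢ W with O(n²) atoms. Append it to the chain of any node of R(u,Y). We have R(u,W) ⊆ R(u,Y)∪Φ, so every node of R(u,W) now has a derivation to W with s^{O(1)} atoms.

An orbit of G_W in R(u,W) either lies in Φ or avoids Φ. In the second case it avoids Y∖W, so it is an orbit of G_Y with the same exit. In both cases its rank is at most r. Apply Lemma 5. □

LEMMA 8. *Let b\*: S⊔K ⊢ K be a star of e_0, and let all orbits of G_{S⊔K} among its labels have rank at most j. Suppose that P∩N(g) ⊆ K and SHRINK_j(g,P) ⊆ S⊔K ⊆ N(g). Then SHRINK_{j+1}(g,P) ⊆ K. If P = K, the loop of the star has rank at most j+1.*

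PROOF. No element of S is protected, and Lemma 7 shows that all remaining ones are removed. The last statement is condition (i). □

PROPOSITION 1. *The loop of a star of e_0 of star height h has rank at most h.*

PROOF. We prove by induction on subderivations, simultaneously with the proposition, the following statement. A subderivation with a position, exit Y and star height h has a last position whose label g satisfies SHRINK_h(g,P) ⊆ Y whenever P∩N(g) ⊆ Y.

A single node is immediate. For a union, use a summand other than ε, and for a concatenation use the right factor. For a star, use its body and then Lemma 8. The rank hypothesis of that lemma holds by Lemma 3 and induction. □

LEMMA 9. *Let f be a subderivation of e_0 with a position and with exit Y. Suppose that the loop of every star h in f has rank at most ρ(|h|). Then f has a last position whose label g satisfies SHRINK_{ρ(|f|)+2}(g,P) ⊆ Y whenever P∩N(g) ⊆ Y.*

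PROOF. We show by induction that ρ(|f|)+1 steps even suffice when f is not a star. A single node is immediate.

For f′+ε, use f′, which is not a star. For any other union, use the smaller summand, whose ρ-value is at most ρ(|f|)−12. For f′f″ with f″ not a star, use f″.

For f′b\*, the derivations f′ and b have the same exit, and their last positions are last in f. The smaller of the two brings SHRINK inside this exit within ρ(|f|) steps. Lemma 8 adds one step.

For a star, use the body, which is not a star, and then Lemma 8. □

### 7.2 Large stars

PROPOSITION 2. *The loop of every star h of e_0 has rank at most ρ(|h|).*

PROOF. Call a subderivation **small** if its size is below 2^k, and assume the proposition for small stars. Call a loop **light** if it is the loop of a small star, and **heavy** otherwise. Light loops have rank at most 12k. Put r = 12k+2.

Let F_1 be a star of size below 2^{k+1} with a heavy loop. We must show that this loop has rank at most r+10. Note that any two subderivations of F_1 that are not small are nested.

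Write F_i = b_i\* with b_i: S_i ⊢ Y_i and Y_i = S_i⊔K_i, and let (O_i,K_i) be its loop. If G_{Y_i} has a heavy orbit inside O_i, let F_{i+1} be a maximal star of b_i with this loop. All other maximal stars of b_i are then small, so all other orbits of G_{Y_i} inside O_i are light. The sequence ends with some F_t, and we put O_{t+1} = ∅.

The ladder of **level** i < t is that of b_i toward F_{i+1}. Its left factors are small. Lemmas 3 and 4(a) give three facts.

- **(H1)** No side label reaches O_{i+1} in G_{Y_i}.
- **(H2)** A left factor with a label in O_{i+1} is open at O_{i+1}.
- **(H3)** No label of a small subderivation with exit Y_i reaches O_{i+1} in G_{Y_i}.

An **anchor** of level i is a node g with Y_i ⊆ N(g) such that

- no node of N(g)∖Y_i reaches O_{i+1} in G_{Y_i}, and
- SHRINK_r(g,P) ⊆ Y_i whenever P∩N(g) ⊆ Y_i.

A node g with N(g) = Y_i is an anchor. By Lemma 9 and (H3), every small subderivation with a position and exit Y_i provides one.

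CLAIM 1. *If level i has no anchor, then i < t, K_{i+1} = Y_i, and level i+1 has an anchor.*

Consider a sink component of G_{Y_i} inside O_i. It is a node g with N(g) = Y_i, or an orbit with exit Y_i. It provides an anchor unless it is O_{i+1}. So O_{i+1} is the only sink, and K_{i+1} = Y_i.

By (H1), there are no side positions. Since F_{i+1} is nullable, it is neither b_i nor a summand next to ε. It is therefore a right factor. Its left partner is small and has exit Y_{i+1}. This proves Claim 1.

Let i₀ be the least index with key(K_{i₀}) ≠ key(K_1), if there is one.

CLAIM 2. *For every i < t other than 1 and i₀, the loop (O_{i+1},K_{i+1}) is in 𝓑.*

If level i has an anchor, use (3). Otherwise level i−1 has one, by Claim 1. Put w = key(Y_{i−1}). In the ladder of level i−1, equation (1) gives

  H_q = Y_i ⊔ D_q ⊔ ⟨Y_{i−1}⟩.

We choose a node g that offers Y_i, and consider I = O_i ∩ (N(g)∖Y_i).

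- If q = 0, let g be an anchor of level i−1. Here S_{i−1} = Y_i⊔D_0, so I ⊆ K_{i−1}.
- If q ≥ 1, let g label a last position of L_q. As level i has no anchor, H_q ≠ Y_i. So H_q∖Y_i contains a side label or w, and neither lies in O_i. By (H2) and Lemma 4(b), L_q has no label in O_i. Hence I is contained in the optional part ⟨Y_{i−1}⟩.

If I is empty, (3) proves the claim. Suppose that y∈I. We show that i = i₀.

In both cases w∉Y_i, so no node of O_i offers w. Choose the least j such that y∈Y_m and key(Y_m) = w for all m with j ≤ m < i.

Suppose first that y∈K_j. If j > 1, then K_j = D ⊔ ⟨Y_{j−1}⟩, where the set D of side labels avoids O_j. Then the optional part is present and contains y, contradicting the choice of j. So j = 1 and i = i₀.

It remains to exclude y∈S_j. If j < i−1, let f = F_{j+1}. If j = i−1, then q ≥ 1, and we let f be the right partner of L_q. In both cases f is a subderivation of b_j that contains F_i and has w in its entry. By Lemma 1(c), f contains no first position of b_j, and it can be entered only from positions offering w.

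Apply Lemma 3 in b_j to the loop of F_i and the first position labeled y. The lifted walks never enter f. We obtain a star h with a position outside f, whose loop contains that of F_i and has a gate in O_i.

This gate does not offer w. So w is not in the exit of h, and no label of h offers w. The loop of h is thus a strongly connected subgraph of G_{Y_{i−1}}, and it equals the orbit (O_i,K_i).

This orbit is heavy, so h is not small and is nested with F_i. As h has a position outside f, it contains f. But w lies in the entry of f and is neither a label of h nor in its exit. This contradicts Lemma 1(c) and proves Claim 2.

Call a level **regular** if it is not among 1, 2, i₀ and i₀+1. At a regular level i, the loop O_i is in 𝓑, and so is O_{i+1} if i < t. Let r′ ≥ r.

CLAIM 3. *If the loops O_m with i < m ≤ t have rank at most r′, then O_i has rank at most r′+2.*

Protect K_i. If level i has an anchor, start SHRINK there and apply Lemma 8 to F_i. Otherwise start at an anchor of level i+1, and apply Lemma 8 to F_{i+1} and then to F_i. This proves Claim 3.

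CLAIM 4. *Let the levels a,…,b be regular. If b = t, or if O_{b+1} has rank at most r′, then O_a,…,O_b all have rank at most r′+1.*

We verify condition (ii) for round r′, and omit this index from ⇒, SHRINK, 𝓕 and substitutes. For i = b,…,a, we choose a substitute W_i∈𝓕 for Y_i that contains K_i, and find W_i ⊢ K_i in the table. This entry is ε if W_i = K_i. Otherwise STAR produces it from W_i∖K_i ⊢ W_i.

*Level b.* Take W_b = SHRINK(g,K_b) for an anchor g. If there is no anchor, take W_b = Y_b = K_{b+1}. By Lemma 7, u ⇒ W_b for all u∈O_b, so one move suffices.

Now let i < b. Write Y = Y_i and (O,K) = (O_{i+1},K_{i+1}), and consider the ladder of level i. Recall that K = D ⊔ ⟨Y⟩, with D a set of side labels.

*Stations.* Call j∈{1,…,q} a **transit** index if nothing is dropped at j, or if L_j is open at a light orbit of G_Y. The other indices, and q+1, are **stations**.

For a transit index j, there are an m > j and a derivation H_j ⊢ H_m of polynomial size that uses only small stars of e_0. If nothing is dropped, take L_{j+1}.

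Otherwise let L_j be open at the light orbit (O′,K′). This orbit reaches O, so it contains no side label. By (1), a leak of any left factor open at O′ is then a first label of a later left factor. Hence the last L_m with a label in O′ has m > j and is not open at O′. It contains a star with loop (O′,K′). By Lemma 4(b), a union of chains in that star, possibly with ε, derives H_j ⊢ K′. Append the chain K′ ⊢ H_m.

Iterating, we extend each L_j to a derivation L̄_j of polynomial size. It has the same entry, uses only small stars, and has exit H_m for a station m ≥ j. By Lemmas 3 and 7, each of its labels u satisfies u ⇒ H for every substitute H for H_m. Equation (1) becomes

  H_j = first(L̄_{j+1}) ⊔ ⟨H_m⟩ ⊔ D_j ⊔ ⟨Y⟩,  (4)

where m > j is a station.

*Substitutes for the stations.* Put H′_{q+1} = W_{i+1}. A station j ≤ q is of one of two kinds.

It is **plain** if L_j has no label in O. Then L_j is not open. By Lemma 4(c), H_j is some N(v), or the exit of an orbit of G_Y that reaches O. Thus H_j∈𝓗: use (3) if level i has an anchor, and Y = K otherwise. Put H′_j = H_j.

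Otherwise it is **inner**, and L_j is open at O. Something is dropped at j, so H_j contains a dropped element z outside O, namely a side label or key(Y). Lemma 4(b) gives H_j = X⊔K with X ⊆ O and z∈K. Lemma 9 supplies a substitute H′_j = SHRINK(g,K) in 𝓕 that contains K.

We need two facts about (4) at an inner station.

- If Y is present, then key(Y)∈K, so Y ⊆ K ⊆ H′_j.
- H_m is not present. Indeed, if j < q, the first positions of L_{j+1} follow a position labeled in O and reach O, so their labels are in O. By (H2) and induction, all later left factors are open at O. So m is inner or equals q+1, and z∈K ⊆ H_m. But z is dropped, and (4) is a disjoint union.

*The substitute for Y.* If level i has no anchor, put W_i = Y = K. Otherwise take an anchor g and put W_i = SHRINK(g, K_i∪H∪O). The set H is determined by (4) for j = 0. It is empty if H_m is absent, it is H_m if H_m is present and m is plain, and it is K in the remaining case.

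The protected set meets N(g) only inside Y, so W_i is a substitute for Y. Put H′_0 = W_i∖K_i, a subset of H_0 = S_i. If H_m is present in (4) for j = 0, then it is contained in H′_0. The part ⟨Y⟩ is absent for j = 0.

*The moves.* By (H1) and Lemma 7, every side label u and every u∈Y∖W_i satisfies u ⇒ W_i. So one move gives K ⊢ W_i. Together with W_{i+1} ⊢ K, it gives H′_{q+1} ⊢ W_i.

Let j be a station with j ≤ q, or let j = 0 with H′_0 nonempty. We have shown that H′_j ⊆ H_j contains H′_m if H_m is present in (4), and contains W_i if Y is present. Any other element u of H′_j falls under one of two cases.

- It lies in first(L̄_{j+1}) or in H_m∖H′_m. Then u ⇒ H′_m.
- It lies in D_j or in Y∖W_i. Then u ⇒ W_i.

One move therefore obtains H′_j ⊢ W_i from H′_m ⊢ W_i, at additional cost at most n. The case j = 0 completes level i. There are O(s) levels and left factors in total, so all these entries cost O(ns).

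Finally let a ≤ ℓ ≤ b and u∈O_ℓ. Take the largest i ≤ b with u∈O_i. If i = b or u is a side label, then u ⇒ W_i. Otherwise u is a label of a left factor, and it reaches W_i through a station. Continue with the entries W_i ⊢ K_i ⊢ W_{i−1} ⊢ ⋯ ⊢ K_ℓ. The total cost is O(ns²), which is at most Q. This proves Claim 4.

Now pass from level t to level 1. There are at most four levels that are not regular, each adding 2 to the rank bound. There are at most two maximal runs of regular levels, each adding 1. So O_1 has rank at most r+10 = 12(k+1). □

PROOF OF THEOREM 1. Round s up to a power of two, and obtain e_0 from Lemma 2. By Lemma 3 and Propositions 1 and 2, every orbit of G has rank at most r = min(d, ρ(s)). By Lemma 7, the test in line 3 succeeds for (s,r).

CONCISE therefore stops at this pair or earlier. Lemma 6 and the order of the pairs give the bounds on size and time. Lemmas 6 and 2 show that the result is deterministic and defines L. □

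## 8. EXTENSIONS

**One or more.** DTDs also allow e⁺. If e is nullable, this is e\*. Otherwise, once the body is put in the normal form used in Lemma 2, it is a derivation e: S ⊢ S⊔K, and ee\* derives S ⊢ K. A deterministic expression of size s with this operator nested at most p deep thus becomes one of size at most 2^p s without it. Theorem 1 applies with that size. In particular, the bound s^{O(log² s)} persists for p = O(log s).

**Learning.** Any learner that identifies the target automaton can be followed by CONCISE. For example, Angluin's algorithm [1] gives the following, since the minimal DFA has O(s) states.

COROLLARY 1. *Let the target have a deterministic expression of size s, as in Theorem 1. A learner with membership queries and equivalence queries on DFAs can output an equivalent deterministic expression of size s^{O(log² s)}. The number of queries is polynomial in s, the alphabet size and the longest counterexample. The time is such a polynomial plus s^{O(log² s)}.*

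The same applies to the automaton learner 2T-INF [10] used in [5]. If the target is 2-testable and has a deterministic expression, and the sample is representative, then CONCISE describes it exactly and no repair step is needed.

**Nondeterministic output.** Relax NG does not require determinism. If the output may be nondeterministic, the exponential lower bound of [9] never applies to the languages of DTD content models.

THEOREM 2. *If L has a deterministic expression and its graph G has n ≥ 2 nodes, then L has an ordinary regular expression of size n^{O(log n)}. The order of the exponent is optimal.*

PROOF. Fix a derivation of L, and let A ⊆ V with |A| ≥ 2. Choose an innermost star whose loop O contains more than half of A. Let Y be its entry and T = {v : Y ⊆ N(v)}.

After deleting the edges from T to Y, no edge leaves O. By Lemma 3, the remaining orbits inside O are loops of inner stars. So every strongly connected component contains at most half of A. If there is no such star, this already holds, and we take T = Y = ∅.

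For a subgraph Γ on A and u,v∈A, we build an expression that accepts all Γ-walks from u to v, and only G-walks from u to v. For |A| = 1 it is v or vv\*.

Otherwise delete the edges from T to Y. Split a topological order of the remaining components into three consecutive groups, each with at most |A|/2 nodes. A walk crosses these groups in order. So n^{O(1)} recursively built expressions combine into expressions P(u,v) for the remaining graph. With x ranging over T∩A and y over Y∩A, take

  P(u,v) + (Σ_x P(u,x)) (Σ_{y,x} P(y,x))\* (Σ_y P(y,v)).

All edges from T to Y exist in G, so this is correct. Each of the O(log n) levels multiplies the size by n^{O(1)}. Summing over initial and final nodes, and adding ε if necessary, gives L.

For optimality, every nonempty finite language has a deterministic expression. Some finite binary languages with m-state DFAs require expressions of size m^{Ω(log m)} [12]. □

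## 9. DISCUSSION

Whenever a language has a short deterministic expression in the standard syntax, a quasi-polynomially longer one can be found from its automaton in quasi-polynomial time. The result is theoretical, and we have not implemented the algorithm.

Two questions remain open. We prove no superpolynomial lower bound, so a translation of size and time s^{O(1)} may exist. We also do not know whether the factor 2^p for the one-or-more operator can be avoided, as REWRITE avoids it for SOREs.

## 10. REFERENCES

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. *FOCS*, 1996.

[3] G.J. Bex, W. Gelade, W. Martens, and F. Neven. Simplifying XML Schema: effortless handling of nondeterministic regular expressions. *SIGMOD*, 2009.

[4] G.J. Bex, W. Gelade, F. Neven, and S. Vansummeren. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Trans. Web*, 4(4), 2010. arXiv:1004.2372.

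[5] G.J. Bex, F. Neven, T. Schwentick, and K. Tuyls. Inference of concise DTDs from XML data. *VLDB*, 2006.

[6] A. Brüggemann-Klein. Regular expressions into finite automata. *Theor. Comput. Sci.*, 120(2):197–213, 1993.

[7] A. Brüggemann-Klein and D. Wood. One-unambiguous regular languages. *Information and Computation*, 140(2):229–253, 1998.

[8] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[9] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *J. Comput. Syst. Sci.*, 12:134–146, 1976.

[10] P. García and E. Vidal. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE TPAMI*, 12(9):920–925, 1990.

[11] H. Gruber and M. Holzer. From finite automata to regular expressions and back: a summary on descriptional complexity. *AFL*, 2014. arXiv:1405.5594.

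[12] H. Gruber and J. Johannsen. Optimal lower bounds on regular expression size using communication complexity. *FoSSaCS*, 2008.

[13] D.E. Knuth. A generalization of Dijkstra's algorithm. *Inf. Process. Lett.*, 6(1):1–5, 1977.

[14] K. Losemann, W. Martens, and M. Niewerth. Closure properties and descriptional complexity of deterministic regular expressions. *Theor. Comput. Sci.*, 627, 2016.

[15] M. Niewerth. *Data definition languages for XML repository management systems*. Ph.D. thesis, TU Dortmund, 2015.
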